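# Oracle-Rate Think-Touch without a Variation Budget: The Exact Greedy Constant at Smooth Unique Minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Think-Touch fine-tuning evaluates the gradient of one of $G$ parameter groups per step and must choose that group in advance. Its existing comparison with the greedy (Gauss–Southwell) oracle needs regularized rewards and a variation budget on the trajectory. We ask whether the oracle's guaranteed contraction factor $1-\rho$ can be recovered without either. We assume exact group gradients, group smoothness and the Polyak–Łojasiewicz condition. Our key insight is that the oracle need not be tracked: on every positive definite quadratic, some *fixed* sampling distribution has mean-square convergence factor at most $1-\rho$. The proof rests on a version of the little Grothendieck inequality with an extra diagonal term. It yields a selector with $O(G)$ memory whose asymptotic factor is almost surely at most $1-\rho$, provided the loss has a unique minimizer and is twice differentiable there. A second selector, which may read a group gradient without applying it, learns its distribution by online gradient ascent. It has a finite-time guarantee on positive definite quadratics and, for locally Lipschitz Hessians, loses only $O(\log G)$ in the exponent at singular minimizers. Without twice differentiability, every selector can lose a factor of order $G$.

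## 1. Introduction

The Think-Touch paradigm (LC-FT, 2026) reduces the cost of full fine-tuning by updating few parameter groups at a time. Its ideal strategy updates the group with the largest gradient energy. This oracle needs the full gradient, so LC-FT approximates it with a bandit selector. Their main result (Theorem 5.6 and Corollary 5.7) states that the selector recovers the oracle's linear-rate constant when its dynamic regret is sublinear.

That result has two restrictions. First, sublinear regret is derived from a variation budget on the selector's own trajectory, which is assumed and not deduced from the loss. Second, the rewards are regularized by a fixed constant. They therefore vanish as training converges, and the linear growth of oracle coverage used in the proof fails on every convergent run (Sec. B).

This leaves a basic question: *For which losses can one group gradient per step deliver the oracle's rate constant?*

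Our key insight is that the oracle's constant can be reached without predicting its choices. Near a smooth nondegenerate minimizer, it is enough to visit the groups with the right long-run frequencies. These frequencies do not drift, so they can be learned with no variation budget.

Under group smoothness and the Polyak–Łojasiewicz (PL) condition, with exact group gradients, we make three contributions.

**(1) A fixed strategy with the oracle's constant.** On every positive definite quadratic, a fixed distribution matches the Gauss–Southwell factor $1-\rho$ in mean square, up to a time-independent prefactor (Theorem 4.3).

**(2) Exact online recovery.** If the minimizer is unique and the loss is twice differentiable there, a selector that sees only the energy of the updated group attains the asymptotic factor $1-\rho$ (Theorem 5.1). The constant $\rho$ is never smaller than that of LC-FT and can be larger by a factor of order $G$. A second selector, allowed to skip updates, gives a finite-time bound on positive definite quadratics. For locally Lipschitz Hessians it also covers singular minimizers, with a logarithmic loss (Theorem 5.5).

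**(3) A lower bound.** Without twice differentiability, every selector loses a factor $\Omega(G)$ on some loss with a unique minimizer (Theorem 6.1). This order is tight.

## 2. Preliminaries

Partition $\theta\in\mathbb R^n$ into $G\ge2$ groups. Let $E_g$ be the projection onto group $g$. We write $x_g$ and $H_{gg}$ for blocks of vectors and matrices. For $q\in\mathbb R^G$, put $Q=\sum_gq_gE_g$, and define $Q^\star$ from $q^\star$ in the same way. Let $\Delta(\theta)=\mathcal L(\theta)-\inf\mathcal L$ and $\Delta_t=\Delta(\theta_t)$.

**Assumption 2.1.** The loss $\mathcal L$ is $C^1$ and bounded below, and satisfies:

(i) (Group smoothness) $\mathcal L(\theta+u)\le\mathcal L(\theta)+\langle\nabla\mathcal L(\theta),u\rangle+\frac{L_g}2\|u\|^2$ whenever $u=E_gu$.

(ii) (PL) $\frac12\|\nabla\mathcal L(\theta)\|^2\ge\mu\Delta(\theta)$ for some $\mu>0$ and all $\theta$.

The **energy** of group $g$ is $w_g=\|\nabla_g\mathcal L\|^2/L_g$. A **touch** of $g$ is the update $\theta\leftarrow\theta-E_g\nabla\mathcal L(\theta)/L_g$. It lowers the loss by at least $w_g/2$, so $w_g\le2\Delta$. A **probe** of $g$ reads $\nabla_g\mathcal L(\theta)$ and leaves $\theta$ unchanged.

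Multiplying each group by $\sqrt{L_g}$ preserves touches and energies. All vectors and Hessians below are written in these coordinates, where $L_g=1$.

## 3. Problem Formulation: Oracle-Rate Recovery

**Definition 3.1 (Selector).** At each step a selector touches or probes one group. It chooses using only earlier group gradients and its own randomness. Touches and probes both count as steps. A selector is *strict* if it never probes and uses only the energies of the groups it touched.

Strict selectors follow the update model of LC-FT.

**Definition 3.2 (Oracle constant).** Let $\rho$ be the largest number in $(0,1]$ such that
$$\max_gw_g(\theta)\ge2\rho\,\Delta(\theta)\quad\text{for all }\theta.\tag{1}$$
For $H\succeq0$ with all $H_{gg}\preceq I$, let $\rho(H)$ be the oracle constant of $\frac12x^\top Hx$.

The oracle satisfies $\Delta_T\le(1-\rho)^T\Delta_0$. For positive definite quadratics with scalar groups, this is the $\ell_1$ strong convexity rate of Nutini et al. (2015). If $H$ is the Hessian at a minimizer, Taylor expansion gives $H_{gg}\preceq I$ and $\rho(H)\ge\rho$.

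The constant of LC-FT is $c_Uc(\alpha^\star)$. Here $c_U=\mu/(GL_{\max})$ in the original coordinates, and $c(\alpha^\star)=\inf_\theta G\max_gw_g/\sum_gw_g$ (their Eq. 5). Since $\sum_gw_g\ge2\mu\Delta/L_{\max}$,
$$\rho\ge c_U\,c(\alpha^\star).$$
The gap can be large. Take a separable quadratic in which one group has Hessian $\mathrm{diag}(1,1/G)$ and the others have Hessian $1$. Then $\rho=1/(2G-1)$, while $c_Uc(\alpha^\star)=1/G^2$.

## 4. A Fixed Strategy with the Oracle's Constant

### 4.1. Intuitive Insights

For $H\succ0$, the number $1/\rho(H)$ is the maximum of $s^\top H^{-1}s$ over a product of unit balls. Optimizing the one-step energy guarantee of a fixed distribution gives the semidefinite relaxation of this problem. The classical $\pi/2$ theorem (Nesterov, 1998) therefore recovers the fraction $2/\pi$ of the oracle's constant.

To recover all of it, we add a second quadratic form $x^\top Yx$ to the loss. The sum contracts at the desired rate if $H^{-1}+Y^{-1}$ is a suitable multiple of the identity on each group and has no entries between groups. A new rounding inequality shows that such a $Y$ exists.

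### 4.2. Theoretical Analysis

**Theorem 4.1 (Little Grothendieck inequality with a diagonal term).** Let $A\succeq0$ and $C$ be real $n\times n$ matrices, and let $\gamma_i$ be the norm of row $i$ of $C$. Then
$$\operatorname{tr}(C^\top AC)+\sum_iA_{ii}C_{ii}^2\le2\max_{|s_i|\le\gamma_i}s^\top As.$$

Equality holds for $A=C=I$.

**Lemma 4.2 (Splitting).** Let $H\succ0$ with all $H_{gg}\preceq I$. There are $q^\star\in(0,\infty)^G$ and $Y\succ0$ such that
$$H^{-1}+Y^{-1}=2Q^\star,\qquad Y_{gg}\preceq I,\qquad\sum_gq^\star_g=1/\rho(H).$$

**Theorem 4.3 (Oracle rate from fixed probabilities).** Let $\mathcal L(x)=\frac12x^\top Hx$ with $H$ as in Lemma 4.2. Touch groups independently with probabilities $p^\star=\rho\,q^\star$. Then $V(x)=x^\top(H+Y)x$ satisfies $\mathbb E[V(x_{t+1})\mid x_t]\le(1-\rho)V(x_t)$, and
$$\mathbb E\Delta_T\le(1+G/\rho)(1-\rho)^T\Delta_0.$$

*Remark 4.4.* The factor cannot be improved in general. For $H=I$ we have $\rho=1/G$, and any fixed distribution leaves some group untouched with probability at least $(1-1/G)^T$.

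The proofs are in Sec. C.

## 5. Online Selectors without a Variation Budget

The distribution $p^\star$ depends on the unknown Hessian. Our first selector tests candidate distributions and drops each one when it misses its advertised rate.

**Theorem 5.1 (Exact oracle-rate recovery).** There is a strict selector, storing $O(G)$ numbers and taking no parameters, with the following property. Suppose Assumption 2.1 holds, $\mathcal L$ has a unique minimizer, and $\mathcal L$ is twice differentiable there with Hessian $H$. Then from every starting point, almost surely,
$$\limsup_{T\to\infty}\Delta_T^{1/T}\le1-\rho(H)\le1-\rho.$$

The selector and proof are in Sec. D. Its search is exhaustive, and its guarantee is only asymptotic. We next replace the search by a learning rule.

### 5.1. Technical Framework

Give each group a Poisson clock of rate $q_g$, and touch the group when its clock rings. The clocks run in an auxiliary time $u$, and the aim is to shrink the loss like $e^{-u}$. One unit of this time costs $\sum_gq_g$ steps on average.

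**Reward design.** We reward a group by the squared norm of its *time-integrated, rescaled gradient*. Two rounds of probes estimate this reward without bias. The sign sketch of Alon et al. (1999) reduces each probe to one stored number.

**Algorithm 1** (Integrated-gradient selector). Input: $b\ge1$. Set $q_1=\mathbf 1$, $R_k=(k+1)^{1/8}$ and $U_k=\log R_k$. In epoch $k=1,2,\dots$:

1. Probe all groups and let $m_k=\max_gw_g$. Stop if $m_k=0$. Otherwise touch a maximizing group.
2. Independently draw $\tau,\tau'$ uniformly from $[0,U_k]$ and a vector $\sigma\in\{\pm1\}^n$ of four-wise independent uniform signs.
3. Run independent clocks with rates $q_{k,g}$ on $[0,U_k]$, touching at each ring. At time $\tau$, probe all groups and store $a_g=\langle\sigma_g,\nabla_g\mathcal L\rangle$. At time $\tau'$, store $a'_g$ in the same way.
4. Set $X_{k,g}=U_k^2e^{(\tau+\tau')/2}a_ga'_g/m_k$ and $h_k=X_k/(2b)-U_k\mathbf 1$.
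5. Let $q_{k+1}$ be the projection of $q_k+k^{-1/2}h_k$ onto $[0,R_{k+1}]^G$.

An epoch with $N_k$ rings takes $N_k+3G+1$ steps. The selector stores $O(G)$ numbers and an $O(\log n)$-bit seed for $\sigma$.

### 5.2. Theoretical Guarantees: "Certificate ⇒ Static Regret ⇒ Rate"

**(1) Certificates.** Let $H\succeq0$ with all $H_{gg}\preceq I$.

**Definition 5.2.** A vector $q^\star\ge0$ *certifies* $H$ if there is $Y\succeq0$ with all $Y_{gg}\preceq I$ such that, for all $z,\zeta\in\mathbb R^n$ and $\xi=Hz$,
$$\xi^\top\zeta+\tfrac14z^\top Hz\le\tfrac12\xi^\top Q^\star\xi+\zeta^\top Y\zeta.\tag{2}$$

**Lemma 5.3.** The matrix $H$ has a certificate with $\sum_gq_g^\star=1/\bar\rho(H)$, where
$$\bar\rho(H)=\begin{cases}\rho(H)&\text{if }H\text{ is nonsingular},\\ \rho(H)/(3\log2G)&\text{otherwise.}\end{cases}$$

**(2) Static regret controls the loss.** The next inequality holds for arbitrary rates $q$. It bounds their shortfall by a linear regret term against $q^\star$.

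**Lemma 5.4.** Run clocks with rates $q\ge0$ on $\frac12x^\top Hx$ for time $U$, and let $\xi=\int_0^Ue^{u/2}Hx(u)\,du$. If $q^\star$ and $Y$ satisfy Definition 5.2, then
$$e^U\,\mathbb E\big[x(U)^\top Hx(U)\big]\le x(0)^\top(H+Y)x(0)+\tfrac12\sum_g(q_g^\star-q_g)\,\mathbb E\|\xi_g\|^2.$$

**(3) Rate guarantee.**

**Theorem 5.5.** Let Assumption 2.1 hold and run Algorithm 1.

(i) Suppose $\mathcal L$ has a Lipschitz Hessian in a neighborhood of each minimizer. For every $b\ge1$, almost surely $\theta_t$ converges to a minimizer $\theta_\infty$, and
$$\limsup_{T\to\infty}\frac1T\log\Delta_T\le-\bar\rho\big(\nabla^2\mathcal L(\theta_\infty)\big).$$
The right side is at most $-\rho$ if this Hessian is nonsingular, and is always at most $-\rho/(3\log2G)$.

(ii) Suppose $\mathcal L$ is a positive definite quadratic and $b\ge G/\rho^2$. For $\delta\in(0,1)$, with probability at least $1-\delta$, for all $T$ and all $\varepsilon\in(0,\frac12]$,
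$$\Delta_T\le\Delta_0\exp\big(-(1-\varepsilon)\rho T+(b/\delta)^{c/\varepsilon}\big),$$
where $c$ is an absolute constant.

*Remark 5.6.* For fixed $\varepsilon$, the burn-in in (ii) is polynomial in $b$ and $1/\delta$. It does not depend on the number of parameters $n$.

The proofs are in Sec. E.

## 6. A Lower Bound without Twice Differentiability

**Theorem 6.1.** For every $G\ge2$ and every selector, there is a loss on $\mathbb R^G$ with scalar groups that has the following properties. It satisfies Assumption 2.1, has a unique minimizer, and has $\rho\ge1/(140G)$. Starting from $(16,\dots,16)$, almost surely,
$$\liminf_{T\to\infty}\frac1T\log\Delta_T\ge-\frac6{G^2}\ge-\frac{840\,\rho}G.$$

The selector may use probes and unlimited memory. Uniform sampling gives $\mathbb E\Delta_T\le(1-\rho/G)^T\Delta_0$ by (1), so the order $\rho/G$ is tight under Assumption 2.1 alone. The proof is in Sec. F.

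## 7. Conclusion

For group-smooth PL losses with a unique minimizer, twice differentiability at that point allows one group gradient per step to attain the oracle's constant. Without it, a factor of order $G$ can be lost. Our results concern exact gradients and the oracle's guaranteed constant, and a particular greedy run may beat that guarantee. We leave open mini-batch updates and the removal of the logarithm at singular minimizers.

## A. Related Work

**Greedy versus random selection.** Nutini et al. (2015) showed that the greedy constant can exceed the uniform one by a factor as large as the dimension. Richtárik & Takáč (2013) optimize probabilities under diagonal strong convexity, and Gower & Richtárik (2015) do so for linear systems by semidefinite programming. Gower et al. (2019) prove that the one-step guarantee of a fixed distribution never exceeds the greedy one. Theorem 4.3 shows that, for positive definite quadratics, this gap closes over many steps. Frommer & Szyld (2022) obtain matching greedy and random bounds, but their positive definite bound uses the weaker constant $\lambda_{\min}/\operatorname{tr}$. The idea of gaining rate by adding a distance term to the loss appears in Nesterov (2012) and Lu & Xiao (2015).

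**Learning what to update.** The closest result is that of LC-FT (2026). The bandit guarantee of Salehi et al. (2018) depends on the accuracy of stale reward estimates. Glasmachers & Dogan (2014) adapt frequencies by a heuristic that equalizes progress. Chimisov et al. (2018) adapt Gibbs sampling probabilities to a pseudo-spectral gap. We know of no earlier proof of the exact constant $\rho$ with one group gradient per step and $O(G)$ memory.

**Borrowed tools.** Lemma C.2 applies to a truncated sum the argument by which Latała & Oleszkiewicz (1994) proved the inequality of Szarek (1976). The singular case of Lemma 5.3 is a rounding argument in the style of Nemirovski et al. (1999). Sec. D uses the idea of switching control (Fu & Barmish, 1986), and Sec. E uses the regret argument of Zinkevich (2003). Sec. F adapts the chain idea of Carmon et al. (2020) to a fixed dimension and an infinite horizon.

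## B. More Discussion of the Regularized Benchmark

LC-FT uses rewards $w_g/(\sum_jw_j+\varepsilon_0)$ with a fixed $\varepsilon_0>0$. At step $t$, each is at most $2\Delta_t/\varepsilon_0$. Their Corollary F.17, which proves their Corollary 5.7, assumes that the cumulative oracle reward grows linearly. This is impossible when $\Delta_t\to0$.

For Algorithm 1, regret against this benchmark is bounded under Assumption 2.1 alone. Step 1 gives $\Delta\le(1-\rho)^{k-1}\Delta_0$ throughout epoch $k$, and expected epoch lengths grow at most polynomially. Hence $\mathbb E\sum_t\Delta_t<\infty$. The regularized regret is at most $2\sum_t\Delta_t/\varepsilon_0$, even if probes earn no reward.

## C. Analysis of Fixed Strategies

### C.1. Basic facts

Write $\|x\|_H^2=x^\top Hx$.

**Lemma C.1.** Let Assumption 2.1 hold, and let $H\succeq0$ have all $H_{gg}\preceq I$.

(a) Every $\theta$ is within distance $(2/\rho)\sqrt{2\Delta(\theta)}$ of a minimizer. In particular, the Hessian at a unique minimizer, if it exists, is nonsingular.

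(b) $H\preceq GI$, and $\|x-E_gHx\|_H^2\le\|x\|_H^2-\|(Hx)_g\|^2$.

(c) If $H\succ0$, then $(H^{-1})_{gg}\succeq I$ and $1/\rho(H)=\max\{s^\top H^{-1}s:\|s_g\|\le1\ \forall g\}\ge G$.

*Proof.* (a) Run the oracle from $\theta$. Its step $j\ge0$ has length at most $\sqrt{2\Delta(\theta)}(1-\rho)^{j/2}$. Summing shows that it converges to a minimizer within the stated distance. For a unique minimizer $\theta^\star$, this gives $\Delta(\theta)\ge\rho^2\|\theta-\theta^\star\|^2/8$.

(b) We have $\|x\|_H\le\sum_g\|x_g\|\le\sqrt G\|x\|$. The second claim follows by expanding the square.

(c) The Schur complement gives $(H^{-1})_{gg}\succeq(H_{gg})^{-1}\succeq I$. Substituting $s=Hx$ in (1) gives the formula. For the last bound, take a unit vector in each group and average over independent signs. ∎

### C.2. Bounded functions with prescribed linear part

In this subsection $\sigma$ is uniform on $\{\pm1\}^n$. For $r>0$, put $\kappa_r=(r+2/r)/2$ and $\eta_r=(r+1/r)/2$.

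**Lemma C.2.** For every unit vector $c$ and every $r>0$, there is a function $f$ on $\{\pm1\}^n$ with $\mathbb E[f\sigma]=c$, $|f|\le\kappa_r$ and $\mathbb E|f|\le\eta_r$.

*Proof.* **Step 1 (a truncated Khintchine inequality).** Fix $u\in\mathbb R^n$ and $t\ge0$. Let $S=\langle u,\sigma\rangle$, $F=(|S|-t)_+$ and $x=\mathbb EF$. Define
$$DF(\sigma)=\tfrac12\sum_k\big(F(\sigma)-F(\sigma^{(k)})\big),$$
where $\sigma^{(k)}$ has sign $k$ flipped. The operator $D$ multiplies Walsh functions of degree $d$ by $d$. As $F$ is even, it has no terms of degree one, so $2\operatorname{Var}F\le\mathbb E[F\,DF]$.

Where $F>0$, we have $F(\sigma^{(k)})\ge F(\sigma)-2\operatorname{sign}(S)u_k\sigma_k$. Hence $DF\le|S|=F+t$ there. It follows that $\mathbb EF^2\le2x^2+tx$, and so
$$\|u\|^2=\mathbb ES^2\le\mathbb E(t+F)^2\le(t+x)(t+2x).$$
By the AM–GM inequality,
$$\|u\|\le\tfrac12\big[r(t+x)+(t+2x)/r\big]=\eta_rt+\kappa_rx.$$

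**Step 2 (duality).** The vectors $\mathbb E[f\sigma]$ with $|f|\le\kappa_r$ and $\mathbb E|f|\le\eta_r$ form a compact convex set. By linear programming duality, its support function at $u$ is
$$\min_{t\ge0}\big\{\eta_rt+\kappa_r\mathbb E(|S|-t)_+\big\}\ge\|u\|.$$
The set therefore contains the unit ball. ∎

**Lemma C.3.** For every unit vector $c$ and index $i$, there is $\psi:\{\pm1\}^n\to[-1,1]$ with $\mathbb E[\psi\sigma]=c/\sqrt2$ and $\mathbb E\psi^2\le1-c_i^2/2$.

*Proof.* Let $a=|c_i|/\sqrt2$ and $\beta=\sqrt{1/2-a^2}$. If $\beta=0$, take $\psi=c_i\sigma_i/\sqrt2$. Otherwise we choose $r\in[1,\sqrt2]$ with
$$\beta\kappa_r\le1,\qquad a\le1-\beta\eta_r.$$
If $\beta\le2/3$, then $r=1$ works, because $a+\beta\le1$. If $\beta>2/3$, choose $r$ with $\beta\kappa_r=1$. This is possible since $\kappa_1=3/2$ and $\kappa_{\sqrt2}=\sqrt2$. Then $1-\beta\eta_r=\beta/(2r)\ge1/\sqrt{18}\ge a$.

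Apply Lemma C.2 in the variables $(\sigma_k)_{k\ne i}$ to the unit vector $(c_k/(\sqrt2\beta))_{k\ne i}$, obtaining $f$. Put $y=\mathbb E|f|\le\eta_r<\kappa_r$ and $t=a/(1-\beta y)\in[0,1]$. Define
$$\psi=t\operatorname{sign}(c_i)\,\sigma_i\,(1-\beta|f|)+\beta f.$$
Then $|\psi|\le1$ and $\mathbb E[\psi\sigma]=c/\sqrt2$. Using $\mathbb Ef^2\le\kappa_ry$,
$$\mathbb E\psi^2=a^2+t^2\beta^2\operatorname{Var}|f|+\beta^2\mathbb Ef^2\le a^2+\beta^2(2\kappa_ry-y^2).$$
Finally,
$$2\kappa_ry-y^2\le2\kappa_r\eta_r-\eta_r^2=1+\frac{r^2}4+\frac3{4r^2}\le2.$$
Thus $\mathbb E\psi^2\le a^2+2\beta^2=1-a^2$. ∎

**Proof of Theorem 4.1.** For each nonzero row $i$ of $C$, apply Lemma C.3 to the normalized row and the index $i$, obtaining $\psi_i$. For a zero row, put $\psi_i=0$. Given $\sigma$, draw independent $s_i\in\{\pm\gamma_i\}$ with means $\bar s_i=\gamma_i\psi_i(\sigma)$. Then
$$\mathbb E\,s^\top As=\mathbb E\,\bar s^\top A\bar s+\sum_iA_{ii}\gamma_i^2(1-\mathbb E\psi_i^2).$$
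The vector $\mathbb E[\sigma_k\bar s]$ is column $k$ of $C/\sqrt2$. Bessel's inequality for $A^{1/2}\bar s$ bounds the first term below by $\frac12\operatorname{tr}(C^\top AC)$. The second term is at least $\frac12\sum_iA_{ii}C_{ii}^2$. ∎

### C.3. Splitting and contraction

**Proof of Lemma 4.2.** Let $A=H^{-1}$ and $\nu>0$.

**Step 1 (a barrier problem).** Minimize
$$2\sum_gq_g-\nu\log\det Z,\qquad Z=2Q-A-Y^{-1},$$
over $q$ and $Y\succ0$ with $Z\succ0$ and all $Y_{gg}=I$. Since $Z\preceq2Q$, the vector $q$ is bounded on each sublevel set. The eigenvalues of $Z$ are then bounded above and away from zero. Also $(2Q)^{-1}\preceq Y\preceq GI$. So the sublevel sets are compact, and a minimizer exists.

Put $X=\nu Z^{-1}$. Stationarity in $q_g$ gives $\operatorname{tr}X_{gg}=1$. Stationarity in the off-diagonal blocks of $Y$ shows that $W=Y^{-1}XY^{-1}\succ0$ is block diagonal. Since $\operatorname{tr}(Y^{-1}X)=\operatorname{tr}(WY)=\operatorname{tr}W$,
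$$2\sum_gq_g=\operatorname{tr}(2QX)=\nu n+\operatorname{tr}(AX)+\operatorname{tr}W.\tag{3}$$

**Step 2 (rounding).** Change the orthonormal basis within each group so that $W$ is diagonal. Let $C=YW^{1/2}$. Then $CC^\top=X$ and $C_{ii}^2=W_{ii}$, and Lemma C.1(c) gives $A_{ii}\ge1$.

The squared row norms of $C$ sum to one within each group. Hence $|s_i|\le\gamma_i$ for all $i$ implies $\|s_g\|\le1$ for all $g$. Theorem 4.1 and Lemma C.1(c) now bound (3) by $\nu n+2/\rho(H)$.

**Step 3 (limit).** Let $\nu\to0$ along a sequence on which $(q,Y)$ converges. The bounds $(2Q)^{-1}\preceq Y\preceq GI$ allow this and keep the limit $Y$ positive definite. In the limit, $2Q\succeq A+Y^{-1}$ and $\sum_gq_g\le1/\rho(H)$.

Increase $q$ to a vector $q^\star$ with sum $1/\rho(H)$. Replace $Y$ by $(2Q^\star-A)^{-1}\preceq Y$. ∎

**Proof of Theorem 4.3.** Let $v=Hx$. Since $(H+Y)_{gg}\preceq2I$,
$$V(x-E_gv)-V(x)\le-2x^\top(H+Y)E_gv+2\|v_g\|^2=-2x^\top YE_gv.$$
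Averaging with weights $\rho q_g^\star$ gives
$$-\rho\,x^\top Y(H^{-1}+Y^{-1})Hx=-\rho V(x).$$
For the prefactor, Lemma C.1 gives $Y\preceq GI$ and $H\succeq\rho I$. Hence $2\Delta\le V\le(1+G/\rho)\,2\Delta$. ∎

## D. Proof of Theorem 5.1

**The selector.** A *sweep* touches groups $1,\dots,G$ in order. Its *score* $S$ is the sum of the observed energies. Begin with one sweep.

In round $j=1,2,\dots$, list the pairs $(r,p)$ in increasing order of $r$, where $r\in\{1/j,2/j,\dots,1\}$ and $p$ is a probability vector with entries in $j^{-1}\mathbb Z$. There are $M_j=j\binom{j+G-1}{G-1}$ pairs, and they can be generated one at a time.

Start at the first pair and perform $jM_j$ *trials*. A trial consists of $j$ independent touches drawn from $p$, followed by a sweep. It *fails* if its score exceeds $r^j$ times the previous score. After a failure, move to the next pair if there is one.

**Step 1 (convergence).** The observed energies sum to at most $2\Delta_0$, so the scores tend to zero. The moves within a sweep are orthogonal, so the sweep stays within $\sqrt S$ of its starting point.

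By Lemma C.1(a), the set $\{\Delta\le\Delta_0\}$ is compact, and $\nabla\mathcal L$ is uniformly continuous on it. The gradients at the starts of sweeps therefore tend to zero. Hence $\Delta_t\downarrow0$ and $\theta_t\to\theta^\star$.

**Step 2 (scores measure the loss).** Let a sweep start at $\theta^\star+x$. Expanding the gradient at the point where group $g$ is touched gives
$$\|(Hx)_g\|\le c\sqrt S+o(\|x\|),$$
where $c$ denotes constants depending on $\mathcal L$. Since $H\succ0$ and $S\le2\Delta$, there is a sublevel set on which $S$, $\Delta$, $\|x\|^2$ and $V(x)$ are all comparable. Here $V$ is the form from Theorem 4.3 for $H$.

The loss is monotone. So on this set, each score is at most $c$ times the previous score, and so is the value of $V$ at the start of the trial.

**Step 3 (a good pair is eventually never dropped).** Fix $0<\varepsilon<\rho(H)/3$, and write $r_i=1-\rho(H)+i\varepsilon$. For large $j$, the list contains a pair with $r\in[r_2,r_3]$ and $\|p-p^\star\|_1\le G/j$.

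Apply Theorem 4.3 together with $\nabla\mathcal L(\theta^\star+x)=Hx+o(\|x\|)$. For large $j$ and on a small enough fixed sublevel set, a touch drawn from $p$ multiplies $V$ by at most $r_1$ in expectation. By Step 2 and Markov's inequality, a trial of this pair fails with conditional probability at most $c(r_1/r_2)^j$, once the previous sweep started in that set.

The series $\sum_jjM_j(r_1/r_2)^j$ converges. By Step 1 and the Borel–Cantelli lemma, almost surely this pair fails in only finitely many rounds.

**Step 4 (rate).** Every later round uses only pairs with $r\le r_3$ and has at most $M_j$ failures. It therefore multiplies the score by at most $c^{M_j}r_3^{j(j-1)M_j}$ in $jM_j(j+G)$ steps.

Round lengths are polynomial in $j$, so each round is a vanishing fraction of the elapsed time. With Step 2 and monotonicity, this gives $\limsup\Delta_T^{1/T}\le r_3$. Let $\varepsilon\downarrow0$ along a sequence. ∎

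## E. Analysis of the Integrated-Gradient Selector

### E.1. Proof of Lemma 5.3

If $H\succ0$, use Lemma 4.2. Then (2) reduces to Young's inequality $\xi^\top\zeta\le\frac14\xi^\top Y^{-1}\xi+\zeta^\top Y\zeta$. If $H=0$, every $q^\star\ge0$ works with $Y=0$.

Otherwise let $B_g=H^{1/2}E_gH^{1/2}$. Let $X$ range over positive semidefinite matrices of trace one supported on the range of $H$. By the minimax theorem,
$$\lambda:=\max_p\min_X\sum_gp_g\operatorname{tr}(B_gX)=\min_X\max_g\operatorname{tr}(B_gX).$$
This value is positive, since $\sum_gB_g=H$.

Draw $\omega\sim N(0,X)$ for an optimal $X$. Each $\omega^\top B_g\omega$ is a combination of squared standard Gaussians, with nonnegative weights summing to at most $\lambda$. By convexity, $\mathbb E\exp(3\omega^\top B_g\omega/(8\lambda))\le(1-3/4)^{-1/2}=2$. Therefore
$$\rho(H)=\rho(H)\,\mathbb E\|\omega\|^2\le\mathbb E\max_g\omega^\top B_g\omega\le\tfrac83\lambda\log2G.$$

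For an optimal $p$, put $q^\star=3\log(2G)\,p/\rho(H)$. Then $\xi^\top Q^\star\xi\ge z^\top Hz$. Since $\xi^\top\zeta\le\frac14z^\top Hz+\zeta^\top H\zeta$, inequality (2) holds with $Y=H$. ∎

### E.2. Proof of Lemma 5.4

Put $y(u)=e^{u/2}x(u)$, $v=Hy$, $z(u)=\int_0^uy$ and $\xi=Hz$. Let $\Pi_g$ count the rings of clock $g$. Then
$$dy=(\tfrac12y-Qv)\,du-dM,\qquad M(u)=\sum_g\int_0^uE_gv(s-)\,\big(d\Pi_g(s)-q_g\,ds\big).\tag{4}$$
By Lemma C.1(b), $v$ and $\xi$ are bounded on $[0,U]$. Hence $M$ and $\int\xi^\top dM$ are square-integrable martingales. Define
$$J=\mathbb E\int_0^Uy^\top Hy\,du,\qquad S=\mathbb E\int_0^Uv^\top Qv\,du.$$
Outside integrals, variables are evaluated at $U$, and $y_0=x(0)$.

**Step 1 (energy).** A ring of $g$ lowers $y^\top Hy$ by at least $\|v_g\|^2$. Thus
$$\mathbb E\,y^\top Hy\le y_0^\top Hy_0+J-S.\tag{5}$$

**Step 2 (integration by parts).** We have $\xi^\top y=\frac12(z^\top Hz)'$ and $\xi^\top Qv=\frac12(\xi^\top Q\xi)'$. The product rule and (4) give
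$$\mathbb E\,\xi^\top y=J+\tfrac14\mathbb E\,z^\top Hz-\tfrac12\mathbb E\,\xi^\top Q\xi.$$
Let $\zeta=y_0-M(U)$. Integrating (4) gives $\zeta=y-\frac12z+Q\xi$. Therefore
$$\mathbb E\big[\xi^\top\zeta+\tfrac14z^\top Hz\big]=J+\tfrac12\mathbb E\,\xi^\top Q\xi.\tag{6}$$

**Step 3 (certificate).** Distinct clocks never ring together, so
$$\mathbb E\,\zeta^\top Y\zeta=y_0^\top Yy_0+\mathbb E\int_0^U\sum_gq_gv_g^\top Y_{gg}v_g\,du\le y_0^\top Yy_0+S.$$
Combining this with (2) and (6) gives
$$J-S\le y_0^\top Yy_0+\tfrac12\mathbb E\,\xi^\top(Q^\star-Q)\xi.$$
Substitute this into (5). ∎

### E.3. Proof of Theorem 5.5

Let $\mathbb E_k$ denote expectation given the history before epoch $k$, and put $F_k=R_km_{k+1}/m_k$. If the algorithm stops, it is at a minimizer. We then hold the iterate fixed and set all later increments to zero.

**Step 1 (a good event).** Let $\theta(u)$ be the path during the clock phase of epoch $k$. It does not depend on $\tau,\tau',\sigma$, so
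$$\mathbb E_kX_{k,g}=\frac1{m_k}\mathbb E_k\Big\|\int_0^{U_k}e^{u/2}\nabla_g\mathcal L(\theta(u))\,du\Big\|^2.\tag{7}$$
By (1) and monotonicity, all energies in the epoch are at most $m_k/\rho$. Hence $F_k\le R_k/\rho$. Four-wise independence gives $\mathbb E\langle\sigma,v\rangle^4\le3\|v\|^4$, so
$$\mathbb E_kX_{k,g}^2\le3U_k^4R_k^2/\rho^2\le ck^{3/8}/\rho^2.$$
Also, $N_k$ is conditionally Poisson with mean $U_k\sum_gq_{k,g}\le GR_kU_k$.

Let $\mathcal E(K_1)$ be the event that, for every $K\ge K_1$, each of the following has absolute value at most $K$:

- the sums over $k\le K$ of $N_k-\mathbb E_kN_k$, of $F_k-\mathbb E_kF_k$, and of $\langle q_k,X_k-\mathbb E_kX_k\rangle$;
- for each $g$, the sum over $k\le K$ of $X_{k,g}-\mathbb E_kX_{k,g}$;
- the quantities $\sum_{k\le K}k^{-1/2}\|h_k\|^2$ and $N_K$.

The variances of these martingales total at most $cG^2\rho^{-2}K^{13/8}$. The sum involving $h_k$ has mean at most $cG\rho^{-2}K^{7/8}$, and $\mathbb EN_K^2\le cG^2K^{3/8}$. On dyadic ranges of $K$, apply Kolmogorov's maximal inequality to the martingales and Markov's inequality to that sum. Apply Markov's inequality to each $N_K^2$. This gives, with $c$ absolute,
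$$\Pr\big(\mathcal E(K_1)\big)\ge1-cG^2\rho^{-2}K_1^{-1/8}.\tag{8}$$

Almost surely some $\mathcal E(K_1)$ occurs. Fix such a run. Epoch $k$ moves the iterate by at most $(N_k+1)\sqrt{2\Delta_0(1-\rho)^{k-1}}$. So the iterates converge to a minimizer $\theta_\infty$, geometrically in $k$.

Let $H=\nabla^2\mathcal L(\theta_\infty)$, and take $q^\star,Y$ from Lemma 5.3. Note that the definition of $\mathcal E(K_1)$ does not involve them.

**Step 2 (transfer from the quadratic).** With $C_0=9G/\rho^3$, we claim that for all large $k$,
$$\mathbb E_kF_k\le C_0+\tfrac12\langle q^\star-q_k,\mathbb E_kX_k\rangle.\tag{9}$$
The values $\mathbb E_kF_k$ and $\mathbb E_kX_k$ are integrals over a fresh copy of the epoch, started from the realized state. We estimate them with $H$, $q^\star$ and $\theta_\infty$ held fixed. In this step, constants may depend on the run but not on $k$.

By Lemma C.1(a), choose a minimizer $\bar\theta$ with $\|\theta(0)-\bar\theta\|^2\le4m_k/\rho^3$. Put $x(u)=\theta(u)-\bar\theta$. Let $\tilde x(u)$ follow the quadratic dynamics for $H$ from $x(0)$, with the same clocks.

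Since $H+Y\preceq2GI$, we have $x(0)^\top(H+Y)x(0)\le8Gm_k/\rho^3$. Also $\|(H\tilde x)_g\|^2\le\|\tilde x\|_H^2$. So Lemma 5.4 gives (9) with constant $8G/\rho^3$ when $\nabla\mathcal L(\theta(u))$ is replaced by $H\tilde x(u)$ in $m_{k+1}$ and in (7). For a quadratic loss, this proves (9) for every $k$.

In general, $\omega_k=\sqrt{m_k}+\|\bar\theta-\theta_\infty\|$ decays geometrically. For large $k$, the remainder $r=\nabla\mathcal L(\theta)-Hx$ satisfies
$$\|r\|\le c\big(\|x\|+\|\bar\theta-\theta_\infty\|\big)\|x\|.$$
In a fixed ball around $\theta_\infty$, this follows from the Lipschitz Hessian. Outside that ball it holds because $\|x\|$ is bounded below and $\|\nabla\mathcal L\|^2\le2G\Delta_0$.

If the fresh epoch has $N$ rings, then $\|x\|\le c(1+N)\sqrt{m_k}$ throughout. Hence $\|r\|\le c(1+N)^2\omega_k\sqrt{m_k}$. By Lemma C.1(b), each ring increases $\|x-\tilde x\|_H$ by at most $\|r\|$. Therefore
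$$\sup_u\|\nabla\mathcal L(\theta(u))-H\tilde x(u)\|\le c(1+N)^3\omega_k\sqrt{m_k}.$$
Both gradients have norm $O(\sqrt{m_k})$. The quantities $R_k$, $U_k$, $q_k$ and $\mathbb E(1+N)^3$ grow at most polynomially. The replacement thus changes (9) by at most $\omega_k$ times a polynomial in $k$. This tends to zero, which proves the claim.

**Step 3 (static regret).** Choose $k_0>K_1$ such that $k_0\ge2G^4$, $R_{k_0}\ge\sum_gq_g^\star$, and (9) holds for all $k\ge k_0$. For these $k$, projection does not increase the distance to $q^\star$, so
$$\langle q^\star-q_k,h_k\rangle\le\frac{\sqrt k}2\big(\|q_k-q^\star\|^2-\|q_{k+1}-q^\star\|^2\big)+\frac{\|h_k\|^2}{2\sqrt k}.$$
Summing by parts, for $K\ge k_0$,
$$\sum_{k=k_0}^K\langle q^\star-q_k,h_k\rangle\le\tfrac12GR_K^2\sqrt K+\tfrac12K\le K.\tag{10}$$

**Step 4 (from regret to rate).** Fix $\varepsilon\in(0,\frac12]$ and let $\lambda=(1-\varepsilon)\bar\rho(H)\le1$. Then $\lambda\sum_gq_g^\star=1-\varepsilon$. Combine $\log F\le\log(b/\lambda)+\lambda F/b$ with (9) and the definition of $h_k$. This gives
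$$\log\frac{m_{k+1}}{m_k}+\lambda N_k\le-\varepsilon U_k+\log\frac b\lambda+\frac{\lambda C_0}b+\lambda\langle q^\star-q_k,h_k\rangle+\lambda d_k,\tag{11}$$
where
$$d_k=(N_k-\mathbb E_kN_k)+\frac{F_k-\mathbb E_kF_k}b-\frac{\langle q^\star-q_k,X_k-\mathbb E_kX_k\rangle}{2b}.$$
On $\mathcal E(K_1)$, we have $\lambda\sum_{k=k_0}^Kd_k\le6K$.

Let step $T$ lie in epoch $K+1$, with $K\ge k_0$. That epoch has at most $2K$ steps, and the epochs up to $k_0$ have at most $cGk_0^2$ steps in total. Moreover, $\Delta_T\le m_{K+1}/(2\rho)$ and $m_{k_0}\le2\Delta_0$. Put
$$\Lambda=\log(b/\lambda)+\lambda C_0/b+4G\lambda+9.$$
Sum (11), use (10), and count the other $3G+1$ steps of each epoch. We obtain
$$\begin{aligned}\log\frac{\Delta_T}{\Delta_0}+\lambda T&\le\log\frac1\rho+cGk_0^2+\sum_{k\le K}(\Lambda-\varepsilon U_k)\\&\le\log\frac1\rho+cGk_0^2+\Lambda e^{8\Lambda/\varepsilon},\end{aligned}\tag{12}$$
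with $c$ absolute. The last line holds because the summand is negative once $k\ge e^{8\Lambda/\varepsilon}$. For earlier $T$, the final bound follows from $\Delta_T\le\Delta_0$.

This bound does not depend on $T$. Letting $\varepsilon\downarrow0$ proves (i).

**Step 5 (quadratics).** Here $\bar\rho(H)=\rho\le1/G$. So $b\ge G/\rho^2$ gives $b\ge8$ and $\Lambda\le2\log b+22$. By (8), we may take $K_1=\lceil(cG^2/(\rho^2\delta))^8\rceil$. Since (9) holds for every $k$, we may take
$$k_0=\max\{K_1+1,\ 2G^4,\ \lceil\rho^{-8}\rceil\}.$$
The right side of (12) is then at most $(b/\delta)^{c/\varepsilon}$, which proves (ii). ∎

## F. Proof of Theorem 6.1

**Step 1 (the loss).** Define
$$\chi(u)=(1-|u|)_+,\qquad\varphi(u)=\big(\min\{u-8,\,16-u,\,2\}\big)_+.$$
Let $\Theta$ and $\Phi$ be their respective integrals from $-\infty$. Then $0\le\Theta\le1$ and $0\le\Phi\le12$.

A *link* is a pair $\ell=(j,g)\in\mathbb Z\times[G]$, with level $j$ and coordinate $g$. Order the links by level, and within level $j$ by a permutation $\pi_j$ that begins with $1$. Consecutive links then have different coordinates. Write $\ell^-$ for the predecessor of $\ell$, and put $u_\ell=2^j|\theta_g|$. Define
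$$\mathcal L(\theta)=\sum_{\ell=(j,g)}4^{-j}\Big[\Phi(u_\ell)+1-\big(1-\Theta(u_{\ell^-}-13)\big)\big(1-\Theta(u_\ell-16)\big)\Big].$$
Each bracket is $C^1$ and lies in $[0,13]$. On bounded sets, the brackets vanish for very negative $j$, and the series and its gradient converge uniformly. Hence $\mathcal L$ is $C^1$. It vanishes exactly at $0$.

**Step 2 (group smoothness).** For $\theta_g>0$,
$$\partial_g\mathcal L=\sum_j2^{-j}\big[\varphi(u_{j,g})+a_{j,g}\,\chi(u_{j,g}-16)+c_{j,g}\,\chi(u_{j,g}-13)\big].\tag{13}$$
Here $a_\ell=1-\Theta(u_{\ell^-}-13)$, and $c_\ell$ comes from the term of the successor of $\ell$. Both lie in $[0,1]$ and do not depend on $\theta_g$.

As $u_{j,g}$ runs through $(8,16)$, the slope of (13) in $\theta_g$ is as follows.

| $u_{j,g}$ | $(8,8.5)$ | $(8.5,10)$ | $(10,12)$ | $(12,14)$ | $(14,15)$ | $(15,16)$ |
|---|---|---|---|---|---|---|
| slope | $1-a_{j+1,g}$ | $1$ | $0$ | $\pm c_{j,g}$ | $-1$ | $a_{j,g}-1$ |

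Since $\partial_g\mathcal L$ is continuous and odd in $\theta_g$, it is $1$-Lipschitz in $\theta_g$. So we may take $L_g=1$.

**Step 3 (oracle constant).** For $\theta\ne0$, let $\ell=(j,g)$ be the first link with $u:=u_\ell>12$. Then $a_\ell=1$. Also $u\le24$, because $(j-1,g)$ is an earlier link. All terms of (13) are nonnegative, so
$$|\partial_g\mathcal L|\ge2^{-j}\big[\varphi(u)+\chi(u-16)+2\varphi(u/2)\big]\ge2^{-j}.$$
Every link $\ell'$ of level at most $j-2$ has $u_{\ell'}\le6$, so the brackets of these links vanish. Thus
$$\mathcal L\le13G\sum_{i\ge j-1}4^{-i}\le70G\,4^{-j}.$$
This proves $\rho\ge1/(140G)$, and hence the PL condition.

**Step 4 (dynamics).** Suppose every coordinate has the form $2^{-j}u$ with $j\ge0$ and $u\in\{16,15,14,12,10\}$, as it does initially. Then every $a_\ell$ is $0$ or $1$. By (13), the derivatives at these five positions are $2^{-j}$ times $a_{j,g},1,2,2,2$, respectively. Touches therefore move $u$ along
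$$16\to15\to14\to12\to10\to8,$$
and $8$ is position $16$ of the next level. The first move happens only if $a_{j,g}=1$. In particular, the assumed form is preserved.

Call $\ell$ *passed* if $u_\ell\le12$. Then $a_\ell=1$ exactly when $\ell^-$ is passed. Initially the passed links are those of negative level, so the passed links always form an initial segment.

Call the first unpassed link the *frontier*. On any coordinate other than the frontier's, the derivative is determined by that coordinate's own position: it is zero at position $16$, and otherwise as listed above.

**Step 5 (search time).** Draw the $\pi_j$ independently and uniformly among permutations that begin with $1$. Consider a link that is not first in its level. Condition on the selector's random seed and on the coordinates of all earlier links. These determine the run until this link becomes the frontier. Its coordinate is uniform among the $i$ candidates left in its level.

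By Step 4, until the correct candidate is selected, the replies do not depend on which candidate it is. The selector therefore tries the candidates in a fixed order, which we complete arbitrarily if necessary. The number of steps spent at this frontier is at least the rank of the correct candidate in that order.

This rank is conditionally uniform on $\{1,\dots,i\}$, so the ranks of different links are independent. Their sum over one level has mean
$$\sum_{i=1}^{G-1}\frac{i+1}2\ge\frac{G^2}4.$$
By the strong law of large numbers, passing $J$ levels almost surely takes at least $(1-o(1))JG^2/4$ steps.

While the frontier has level $J$, we have $\mathcal L\ge4^{-J}\Phi(14)\ge4^{-J}$. Therefore, almost surely,
$$\liminf_{T\to\infty}\frac1T\log\Delta_T\ge-\frac{4\log4}{G^2}\ge-\frac6{G^2}.$$
By Fubini's theorem, some fixed choice of permutations gives this bound almost surely over the selector's randomness. ∎
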